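# LOSS OF INFORMATION AND SUPEREFFICIENCY FOR PARTIALLY OBSERVED GIBBS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We compare inference for a finite-state, finite-range Gibbs field on $Z^d$ from a degraded image with inference from the field itself. For every invertible local channel, and for almost every local channel with a large window, degradation preserves a fixed fraction of the relative entropy and of the Fisher information, and the Fisher information lost is at most proportional to the volume. This holds at every parameter value, with no mixing assumption. We obtain rates for the maximum likelihood estimator over a noncompact parameter space and show that superefficiency at critical points survives degradation. For the critical planar Ising model, the estimators of the temperature and of the external field have the same limit laws with degraded data as with complete data.

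**1. Introduction.** The parameters of a Markov random field must usually be estimated from one picture that has been blurred, corrupted by noise or quantized. Phase transitions separate this problem from its analogue for time series. With complete data they can be an advantage. At a critical point the Fisher information may grow faster than the number $n$ of pixels, and the maximum likelihood (ML) estimator may be *superefficient*, with error $o(n^{-1/2})$. Comets and Gidas proved this for the Curie–Weiss model [8] and expected it for the Ising and other models [9]. We ask how much of the information, and of the superefficiency, is left after degradation.

The basic result for degraded data is that of [9]: ML estimators are consistent whatever the phase structure, provided that the parameter set is compact or that additional conditions hold at infinity. No rate for the estimation error is given there. Finer results on the likelihood rely on weak dependence of the hidden field given the data; see [23] for fields and [4] for chains. For $d\ge2$ this conditional field is a disordered spin system, and it can have a phase transition even when the hidden pixels are independent [21]. Estimators other than ML have been obtained by correcting estimating equations for the noise [14, 2, 16]. At criticality, Machta, Chachra, Transtrum and Sethna [19] found, by numerical and renormalization group arguments, that coarse-graining spares the information on the relevant parameters of the Ising model. Galicza and Pete [15] proved that the critical planar magnetization can be recovered from a vanishing fraction of the spins. We know of no earlier rate or limit law for the ML estimator from degraded data at a critical point of a lattice field.

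Our results are stated in Section 2; the following is an outline. Let $x$ be the field in a box of $n$ pixels, $U(x)$ its vector of energies and $y$ the degraded image. We impose one condition on the channel, called *faithfulness*. It concerns a single finite cube and makes no reference to the phase diagram. It holds for invertible channels, such as additive Gaussian noise of any variance. It also holds for almost all channels with a large window, even with one output bit per pixel. Under this condition the Fisher information matrices of $x$ and $y$ satisfy
$$cI^x\le I^y\le I^x,\qquad I^x-I^y\le Cn\,\mathrm{Id},\tag{1.1}$$
uniformly in the box and the boundary condition. Thus the loss is negligible exactly where $I^x$ is anomalously large. The ML estimator $\hat\theta$ based on $y$ solves the likelihood equation of the unobserved image up to a small error:
$$E_{\hat\theta}U=U(x)+O_P(\sqrt n).\tag{1.2}$$
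For one-parameter families this holds at every parameter value. For several parameters it holds up to a factor $\sqrt{\log n}$, which we remove under hypotheses on the hidden field alone. For the Ising model on an $N\times N$ torus at the critical temperature we obtain
$$N\sqrt{\log N}\,(\hat\beta-\beta_c)\Rightarrow\mathcal N(0,\pi/8)\tag{1.3}$$
for every faithful channel. The noise level does not appear in the limit.

The proofs avoid the conditional field altogether. We construct a statistic $\hat U(y)$ such that $\hat U-U$ has Gaussian tails on the scale $\sqrt n$, however large the fluctuations of $U$ are. We combine this with the strong convexity of the pressure [12]. Conditioning on a separating set of pixels is Besag's coding device [3], and studentizing to obtain a central limit theorem without mixing follows [10]. The genericity theorem exploits the fact that a cube has many more interior pixels than boundary pixels. The same count underlies generic injectivity of tensor networks [17]. Our dimension argument is of the kind used in embedding theorems [22]; for generic identifiability of hidden chains see [1].

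In some respects our framework is narrower than that of [9]: the spins take finitely many values and the range is finite. As in [9], the channel is known. Our limit laws for $\hat\theta$ require the correct boundary condition in the likelihood, and we do not claim that $\hat\theta$ is asymptotically normal at noncritical points. For an arbitrary infinite-volume Gibbs distribution we give a rate for $\hat\theta$, and a different estimator that is asymptotically normal.

Section 2 contains the definitions and results. In Section 3 we construct $\hat U$ and compare the two experiments. Section 4 treats the ML estimator, and Section 5 proves that faithfulness is generic. The Appendix deals with the Ising model.

**2. Notation and main results.**

2.1. *Gibbs distributions.* The single-pixel space $\Omega_0$ has $q\ge2$ elements. Fix translation-invariant interactions $\Phi^{(0)},\dots,\Phi^{(m)}$ that vanish on sets of sup-norm diameter larger than $R\ge1$. The interaction $\Phi^{(0)}$ is known and includes the a priori measure. Put $\Phi=(\Phi^{(1)},\dots,\Phi^{(m)})$. We assume that
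$$\text{for each }v\in\mathbb R^m\setminus\{0\},\quad\sum_{V\ni0}v\cdot\Phi(x(V))\ \text{ depends on }x_0.\tag{2.1}$$
Without (2.1) the parameter is not identifiable even from complete data.

Let $\Lambda$ be a rectangular box and $n=|\Lambda|$. A boundary condition (b.c.) is a fixed outside configuration, or free, or periodic. Let $U(x)\in\mathbb R^m$ be the sum of $\Phi(x(V))$ over the sets $V$ meeting $\Lambda$, contained in $\Lambda$, or lying on the torus, respectively. Define $U^{(0)}$ from $\Phi^{(0)}$ in the same way. The finite-volume Gibbs distribution is
$$\pi_\theta(x)\propto\exp\{U^{(0)}(x)+\theta\cdot U(x)\},\qquad x\in\Omega_0^\Lambda,\ \theta\in\mathbb R^m.$$
The set of infinite-volume Gibbs distributions, stationary or not, is denoted by $G(\theta)$. Limits are taken along any sequence of boxes whose sides tend to infinity, with any sequence of b.c. The constants $c,C,\dots$ never depend on $\Lambda$ or on the b.c.

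2.2. *The observed process.* Let $W=\{0,\dots,w-1\}^d$. A *channel* with window $W$ is a family of probability measures $K(\cdot|a)$, $a\in\Omega_0^W$, on a Polish space. Given $x$, the $y_i$ are independent with laws $K(\cdot|x(i+W))$. We observe $y=y(\Lambda^-)$, where $\Lambda^-=\{i:i+W\subset\Lambda\}$. For periodic b.c. the windows wrap around and $\Lambda^-=\Lambda$. We write $P_\theta$ for the law of $(x,y)$ when $x$ has law $\pi_\theta$.

Let $B=\{0,\dots,L-1\}^d$ with $L\ge\max(w,4R+3)$. Its *shell* $\partial B$ consists of its $R+1$ outer layers. The remainder $B^\circ$ contains a cube of side $2R+1$. Let $U_B,U_B^{(0)}$ be the energies in $B$ with free b.c. For $\sigma\in\Omega_0^{\partial B}$, let $\gamma_\theta(\cdot|\sigma)$ be the probability measure proportional to $\exp\{U_B^{(0)}+\theta\cdot U_B\}$ on the configurations with shell $\sigma$. Let $\mathscr P_\theta$ be the set of mixtures over $\sigma$ of these measures. The channel maps a signed measure $\mu$ on $\Omega_0^B$ to a signed measure $K_B\mu$ for $y(B^-)$.

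DEFINITION. The channel is *faithful* if, for some such cube $B$:

(F1) For every $\theta$, the measures $K_B\gamma_\theta(\cdot|\sigma)$ and $\partial_{\theta_\alpha}K_B\gamma_\theta(\cdot|\sigma)$, where $\sigma\in\Omega_0^{\partial B}$ and $1\le\alpha\le m$, are linearly independent.

(F2) For every compact $\Theta_0$ and $\varepsilon>0$, the total variation norm $\|K_B\rho-K_B\rho'\|$ is bounded away from $0$ over $\theta\in\Theta_0$, $|\theta'-\theta|\ge\varepsilon$, $\rho\in\mathscr P_\theta$ and $\rho'\in\mathscr P_{\theta'}$.

2.3. *Log-likelihood functions.* Let $f_\theta$ be the density of $y$ with respect to the product of the measures $\sum_aK(\cdot|a)$. For the true parameter $\theta_0$, put
$$\psi(\delta)=\log E_{\theta_0}e^{\delta\cdot U},\qquad\ell(\delta,u)=\delta\cdot u-\psi(\delta).$$
The log-likelihood ratio of $x$ is $\ell(\delta,U)$, and the likelihood ratio of $y$ is
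$$Z(\delta)=f_{\theta_0+\delta}(y)/f_{\theta_0}(y)=E_{\theta_0}[e^{\ell(\delta,U)}\,|\,y].\tag{2.2}$$
Let $\hat\theta$ and $\hat\theta^x$ be measurable maximizers of $f_\theta(y)$ and $\pi_\theta(x)$ over all of $\mathbb R^m$. They are set equal to $\infty$ when there is no maximizer.

We write $D^x=D(\pi_\theta\|\pi_{\theta'})$ for the relative entropy, $H^x=-\log\sum_x\sqrt{\pi_\theta(x)\pi_{\theta'}(x)}$, and $I^x=\operatorname{Cov}_\theta U$ for the Fisher information. The same quantities for the laws of $y$ are $D^y,H^y,I^y$. None of them is divided by $n$.

2.4. *Main results.* In Theorems 2.1–2.4 the channel is assumed faithful.

THEOREM 2.1. *Let $\Theta_0$ be compact. There are $c,C>0$ such that the following hold for all boxes with sufficiently large sides, all b.c. and all $\theta,\theta'\in\Theta_0$.*

(i) $cH^x\le H^y\le H^x$, $\ cD^x\le D^y\le D^x$ *and* $cI^x\le I^y\le I^x$.

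(ii) $I^x-I^y\le Cn\,\mathrm{Id}$, *and*
$$D^x-D^y=E_\theta D\big(\pi_\theta(\cdot|y)\,\|\,\pi_{\theta'}(\cdot|y)\big)\le Cn|\theta-\theta'|^2.$$

(iii) *For all $j,r\ge1$ there is a Markov kernel, not depending on $\theta$, that turns $(j+1)r$ independent copies of $y$ into $r$ configurations whose law is within $C/\sqrt j$ of $\pi_\theta^{\otimes r}$ in total variation.*

For the ML estimator we consider three conditions. None involves the channel.

(A) $m=1$.

(B) There are nonrandom sets $\mathscr B_\Lambda$ of bounded cardinality with $\operatorname{dist}(U,\mathscr B_\Lambda)=O_P(\sqrt n)$ under $P_{\theta_0}$.

(C) There are vectors $b_\Lambda$ and symmetric invertible matrices $A_\Lambda$ such that $\xi_\Lambda=A_\Lambda^{-1}(U-b_\Lambda)$ satisfies
$$\log E_{\theta_0}e^{v\cdot\xi_\Lambda}\to\psi_\infty(v)=\log Ee^{v\cdot\xi}<\infty\qquad(v\in\mathbb R^m),$$
where $\xi$ has a density.

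Condition (B) describes finitely many phases with normal fluctuations, and (C) describes a scaling limit.

THEOREM 2.2. *Let $\theta_0\in\mathbb R^m$ be arbitrary.*

(i) *For $0<\varepsilon\le1$,*
$$P_{\theta_0}\{|\hat\theta-\theta_0|\ge\varepsilon\}\le Cn^Ce^{-cn\varepsilon^2}.$$
*If the data come from any $\pi\in G(\theta_0)$ and the likelihood uses any fixed or free b.c., the same bound holds with an extra factor $e^{C|\partial\Lambda|}$, where $|\partial\Lambda|$ is the number of boundary pixels.*

(ii) *Under $P_{\theta_0}$, $\ E_{\hat\theta}U=U(x)+O_P(\sqrt{n\log n})$.*

(iii) *Under any one of* (A), (B), (C), *we have $\hat\theta-\theta_0=O_P(n^{-1/2})$, and* (1.2) *holds.*

THEOREM 2.3. *Suppose either that $m=1$ and $\sqrt n(\hat\theta^x-\theta_0)\to0$ in probability, or that* (C) *holds with $\sqrt n\|A_\Lambda^{-1}\|\to0$. Then, in $P_{\theta_0}$-probability,*
$$\sqrt n(\hat\theta-\theta_0)\to0\qquad\text{and}\qquad\|\pi_{\hat\theta}-\pi_{\hat\theta^x}\|\to0.$$
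*In the second case, moreover, $A_\Lambda(\hat\theta-\hat\theta^x)\to0$ in probability,*
$$A_\Lambda(\hat\theta-\theta_0)\Rightarrow(\nabla\psi_\infty)^{-1}(\xi),$$
*and $\log Z(A_\Lambda^{-1}v)-\ell(A_\Lambda^{-1}v,U)\to0$ in probability, uniformly for bounded $v$.*

COROLLARY 2.1. *Consider the Ising weights $\exp\{\beta\sum_{i\sim j}x_ix_j+h\sum_ix_i\}$ on an $N\times N$ square, at $\beta=\beta_c$ and $h=0$, observed through any faithful channel.*

(i) *If $\beta$ is the unknown parameter and the b.c. is periodic, then* (1.3) *holds.*

(ii) *If $h$ is the unknown parameter and the b.c. is free or plus, then $N^{15/8}\hat h\Rightarrow(\psi_\infty')^{-1}(\xi)$, where $\xi$ is the continuum magnetization of the unit square constructed in* [6].

The next theorem provides confidence regions when neither the phase nor the b.c. is known.

THEOREM 2.4. *There are statistics $\tilde\theta(y)$ and $\hat\Sigma(y)$, given by* (3.4), *such that for every $\theta_0$ and every $\pi\in G(\theta_0)$,*
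$$\tilde\theta-\theta_0=O_P(n^{-1/2}),\qquad\hat\Sigma^{-1/2}(\tilde\theta-\theta_0)\Rightarrow\mathcal N(0,\mathrm{Id}).$$

Finally, we describe channels to which these results apply.

THEOREM 2.5. (i) *If the measures $K(\cdot|a)$, $a\in\Omega_0^W$, are linearly independent, the channel is faithful.*

(ii) *For every $w\ge w_0(d,q,R)$ there is a nonzero polynomial $\Pi$ in $q^{|W|}$ variables with the following property. If $\Pi\big((K(F|a))_a\big)\ne0$ for some measurable set $F$, then $K$ is faithful for every family of interactions of range $R$ satisfying* (2.1).

REMARKS.

1. We call the channels in Theorem 2.5(i) invertible. They include erasures with probability less than $1$, binary flips with probability different from $\frac12$, and additive Gaussian noise. They also include almost every linear blur on $W$ followed by Gaussian noise, since Gaussian laws with distinct means and equal variance are linearly independent.
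2. For a finite output alphabet with at least two letters, Theorem 2.5(ii) gives an open set of faithful channels of full measure. Since windows can be enlarged, every such channel is a limit of faithful ones.
3. Identifiability in the sense of [9] does not suffice for Theorem 2.1. Take independent spins $\pm1$ with field $\theta\in[0,1]$, and $y_i=x_ix_{i+e_1}$. Then $Ey_i=\tanh^2\theta$ identifies $\theta$. But the likelihood is even in $\theta$, so $I^y=0$ at $\theta=0$.
4. Theorem 2.1(ii) says that the posterior used in image restoration is stable under errors in the parameter, even at a phase transition. By part (i), the fraction of missing information, which governs the speed of the EM algorithm [11], is bounded away from $1$.

**3. An estimator for the energy and proofs of Theorems 2.1 and 2.4.** Fix a cube $B$ satisfying (F1) and (F2), and a compact convex set $\Theta_0$. Let $B_1,\dots,B_k$ be disjoint translates of $B$ in $\Lambda$, and let $\mathscr F$ be generated by the spins outside $\bigcup_jB_j^\circ$. Every interacting set that meets $B_j^\circ$ lies in $B_j$. Hence, under $\pi_\theta$ or any $\pi\in G(\theta)$:

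(3.1) Given $\mathscr F$, the pairs $(x(B_j),y(B_j^-))$ are independent, and $x(B_j)$ has law $\gamma_\theta(\cdot|x(\partial B_j))$.

Unless stated otherwise, the $B_j$ form a fixed packing with $k\ge cn$. We write $E_\theta[g|\sigma]$ for the integral of $g$ against $K_B\gamma_\theta(\cdot|\sigma)$. Put $\nu=\sum_\omega K_B\delta_\omega$, the sum being over $\omega\in\Omega_0^B$. Let $h_\omega\in[0,1]$ be the density of $K_B\delta_\omega$ with respect to $\nu$.

LEMMA 3.1. *Let $\theta\in\Theta_0$.*

(i) *For each $\varphi:\Omega_0^{\partial B}\to\mathbb R^m$ with $|\varphi|\le1$ there is a function $g$ of $y(B^-)$ such that $|g|\le C$ and, for all $\sigma$ and $\theta'$,*
$$|E_{\theta'}[g|\sigma]-\varphi(\sigma)|\le C|\theta'-\theta|^2.$$

(ii) *There is an $\mathbb R^m$-valued linear combination $s_\theta$ of the $h_\omega$, with coefficients smooth in $\theta\in\mathbb R^m$, such that for all $\sigma$ and $\theta'$,*
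$$|E_{\theta'}[s_\theta|\sigma]-(\theta'-\theta)|\le C|\theta'-\theta|^2.$$

PROOF. The densities of the measures in (F1) are linear combinations of the $h_\omega$ with smooth coefficients. Their Gram matrix in $L^2(\nu)$ is invertible, and its inverse is smooth in $\theta$. We can therefore choose a function in their span with prescribed integrals against these measures. This prescribes, for every $\sigma$, the value and the derivative of $\theta'\mapsto E_{\theta'}[\,\cdot\,|\sigma]$ at $\theta$. Prescribe $(\varphi(\sigma),0)$ for (i) and $(0,\mathrm{Id})$ for (ii). Since $U_B$ is bounded, the second derivatives in $\theta'$ are bounded on $\mathbb R^m$. Taylor's formula completes the proof. □

PROPOSITION 3.1. *Let $\theta\in\Theta_0$, and let the sides of $\Lambda$ be at least $2L$.*

(i) $\operatorname{Cov}_\theta U\ge cn\,\mathrm{Id}$.

(ii) *There are a constant $\kappa$ and a statistic $\hat U=\hat U_\theta(y)$ such that, for all $\theta',\lambda\in\mathbb R^m$,*
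$$E_{\theta'}e^{\lambda\cdot(\hat U-U)}\le\exp\{\kappa n(|\lambda|^2+|\lambda||\theta'-\theta|^2)\}.\tag{3.2}$$

PROOF. (i) By (2.1), for a unit vector $v$ the function $v\cdot U_B$ is not constant on the configurations with a given shell. By compactness, its variance under $\gamma_\theta(\cdot|\sigma)$ is bounded below. Since $U-\sum_jU_{B_j}$ is $\mathscr F$-measurable, (3.1) gives $\operatorname{Var}(v\cdot U|\mathscr F)\ge cn$.

(ii) The energy is a sum of at most $Cn$ bounded terms $\varphi_V$, each depending only on $x(V\cap\Lambda)$. For each $V$ choose a translate $B_V\subset\Lambda$ of $B$ whose shell contains $V\cap\Lambda$. To do so, in each coordinate let $B_V$ start at the smallest coordinate of $V\cap\Lambda$ or end at the largest. One of these choices fits in $\Lambda$. On the torus, $B_V$ may wrap around.

Let $g_V$ be the function associated with $\varphi_V$ by Lemma 3.1(i), after scaling, and put
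$$\hat U=\sum_Vg_V(y(B_V^-)).$$
Each $B_V$ meets boundedly many others. We can thus divide the sets $V$ into a bounded number $M$ of classes, within each of which the cubes are disjoint. Apply (3.1) to one class. Conditionally, the differences $g_V-\varphi_V$ are independent and bounded, with means $O(|\theta'-\theta|^2)$. Hoeffding's lemma gives (3.2), with some constant, for the sum over this class. Hölder's inequality with exponent $M$ combines the classes. □

Let $h=(h_\omega)$ and $T\mu=\int h\,dK_B\mu$. Since $\mu\cdot T\mu=\int(\sum_\omega\mu(\omega)h_\omega)^2d\nu$, the linear maps $T$ and $K_B$ have the same kernel. Their domain is finite-dimensional, so $|T\mu|\ge c\|K_B\mu\|$. Define
$$\Delta(\theta)=\operatorname{dist}\Big(\frac1k\sum_{j=1}^kh(y(B_j^-)),\ T\mathscr P_\theta\Big).$$

LEMMA 3.2. (i) *For all $\theta\in\mathbb R^m$ and $\varepsilon>0$, $\ P_\theta\{\Delta(\theta)\ge\varepsilon\}\le Ce^{-cn\varepsilon^2}$, with constants independent of $\theta$. The same holds under any $\pi\in G(\theta)$.*

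(ii) *For $\theta\in\Theta_0$ and $\theta'\in\mathbb R^m$, $\ \Delta(\theta)+\Delta(\theta')\ge c_0\min(|\theta-\theta'|,1)$, where $c_0>0$.*

PROOF. Given $\mathscr F$, the average defining $\Delta$ has independent bounded terms, and its mean lies in $T\mathscr P_\theta$. Hoeffding's inequality gives (i).

For (ii) it suffices to bound $\|K_B\rho-K_B\rho'\|$ from below for $\rho\in\mathscr P_\theta$ and $\rho'\in\mathscr P_{\theta'}$. The integral of the bounded function $s_\theta$ against $K_B\rho'-K_B\rho$ is $\theta'-\theta+O(|\theta'-\theta|^2)$. This gives the bound for small $|\theta'-\theta|$, and (F2) gives it otherwise. □

Consequently, for $\theta\in\Theta_0$ and $0<\varepsilon\le1$, the event $\mathscr A=\{\Delta(\theta)<c_0\varepsilon/2\}$ satisfies
$$P_\theta(\mathscr A^c)+\sup_{|\theta'-\theta|\ge\varepsilon}P_{\theta'}(\mathscr A)\le Ce^{-cn\varepsilon^2}.\tag{3.3}$$

PROOF OF THEOREM 2.1. We may take $\Theta_0$ convex. Put $\delta=\theta'-\theta$ and $\hat U=\hat U_\theta$.

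We begin with (ii). By (3.2), under $P_\theta$ the vector $U-\hat U$ has mean $0$ and covariance at most $2\kappa n\,\mathrm{Id}$. The score of $y$ is $E_\theta[U|y]-E_\theta U$. Therefore
$$I^x-I^y=E_\theta\operatorname{Cov}_\theta(U|y)\le\operatorname{Cov}_\theta(U-\hat U)\le2\kappa n\,\mathrm{Id}.$$
The identity in (ii) is the chain rule for relative entropy. The ratio $\pi_{\theta'}(\cdot|y)/\pi_\theta(\cdot|y)$ is proportional to $e^{\delta\cdot(U-\hat U)}$. Jensen's inequality and (3.2) now give
$$D^x-D^y=E_\theta\log E_\theta[e^{\delta\cdot(U-\hat U)}|y]\le\kappa n|\delta|^2.$$

In (i) the upper bounds are the usual data processing inequalities. Proposition 3.1(i) gives $H^x\ge c_1n|\delta|^2$. Let $X=\log(\pi_{\theta'}/\pi_\theta)$ and $\hat X=X+\delta\cdot(\hat U-U)$. Then $\hat X$ is a function of $y$ alone. The convex function $a\mapsto\log E_\theta e^{aX}$ vanishes at $0$ and $1$ and equals $-H^x$ at $\frac12$. Thus, for $0<a\le\frac14$, both $E_\theta e^{2aX}$ and $E_{\theta'}e^{-2aX}$ are at most $e^{-4aH^x}$. Using the Cauchy–Schwarz inequality twice, and then (3.2), we get
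$$e^{-H^y}\le\big(E_\theta e^{a\hat X}\,E_{\theta'}e^{-a\hat X}\big)^{1/2}\le\exp\{-2aH^x+\kappa n(2a^2|\delta|^2+\tfrac12a|\delta|^3)\}.$$
Take $a=\min(\frac14,c_1/4\kappa)$. Then $H^y\ge aH^x$ whenever $|\delta|\le c_1/\kappa$.

For larger $|\delta|$, (3.3) gives
$$e^{-H^y}\le P_\theta(\mathscr A^c)^{1/2}+P_{\theta'}(\mathscr A)^{1/2}\le Ce^{-cn},$$
while $H^x\le Cn$. Hence $H^y\ge cH^x$ in all cases. Letting $\delta\to0$ with $\Lambda$ fixed yields $I^y\ge cI^x$. Also $D^y\ge2H^y\ge cn|\delta|^2$, which together with (ii) gives $D^x\le CD^y$.

For (iii), form $\Delta$ from the pooled cubes of the first $jr$ images, and let $\bar\theta$ minimize it over $\Theta_0$. Lemma 3.2, with $jrn$ in place of $n$, gives $E_\theta|\bar\theta-\theta|^2\le C/(jrn)$. For each remaining image $y$, draw a configuration from $\pi_{\bar\theta}(\cdot|y)$. Drawing from $\pi_\theta(\cdot|y)$ instead would produce exactly $\pi_\theta^{\otimes r}$. By (ii) and Pinsker's inequality, applied given $\bar\theta$, the error is at most $C\sqrt{rn}\,E_\theta|\bar\theta-\theta|\le C/\sqrt j$. □

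PROOF OF THEOREM 2.4. Choose a measurable $\bar\theta$ with $\Delta(\bar\theta)\le\inf_{\mathbb R^m}\Delta+1/n$. By Lemma 3.2, $\bar\theta-\theta_0=O_P(n^{-1/2})$. Write $s_j(\theta)=s_\theta(y(B_j^-))$ and define
$$\tilde\theta=\bar\theta+\frac1k\sum_js_j(\bar\theta),\qquad\hat\Sigma=\frac1{k^2}\sum_js_j(\bar\theta)s_j(\bar\theta)^{\mathsf T}.\tag{3.4}$$
Lemma 3.1(ii) says that $E_\theta[s_\theta|\sigma]=0$ and $\operatorname{Cov}_\theta(s_\theta,U_B|\sigma)=\mathrm{Id}$. Differentiating the first identity gives $E_\theta[\nabla_\theta s_\theta|\sigma]=-\mathrm{Id}$. By (3.1) and Taylor's formula,
$$\tilde\theta-\theta_0=\frac1k\sum_js_j(\theta_0)+O_P(1/n).$$
Given $\mathscr F$, the terms of this sum are independent, bounded and centered. Their covariances belong to a finite set of matrices, and these are positive definite by the second identity. Let $\Sigma$ be the average of the conditional covariances. By Lyapunov's theorem, $(k\Sigma)^{-1/2}\sum_js_j(\theta_0)$ is asymptotically standard normal, uniformly in the conditioning. Finally, $k\hat\Sigma-\Sigma\to0$ in probability, by Chebyshev's inequality and the smoothness of $s_\theta$. □

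**4. Proofs of Theorems 2.2 and 2.3.** Throughout this section $t=\sqrt n|\delta|$ and $\hat\delta=\hat\theta-\theta_0$. The following lemma compares the two log-likelihood functions on the whole parameter space.

LEMMA 4.1. *Let $\Gamma(\delta)=\log Z(\delta)-\ell(\delta,U(x))$. There are random variables $\zeta\ge1$, bounded in $P_{\theta_0}$-probability, such that for all $\delta$,*
$$|\nabla\Gamma(\delta)|\le C\sqrt n(\zeta+t),\qquad|\Gamma(\delta)|\le Ct(\zeta+t).\tag{4.1}$$

PROOF. Let $\hat U=\hat U_{\theta_0}$. By (2.2),
$$\Gamma(\delta)=\chi(\delta)+\delta\cdot(\hat U-U(x)),\qquad\chi(\delta)=\log E_{\theta_0}[e^{\delta\cdot(U-\hat U)}|y].$$
By (3.2) there is a constant $\kappa_1$ with $E_{\theta_0}\exp\{|U-\hat U|^2/\kappa_1n\}\le2$. Hence
$$\Xi=\log E_{\theta_0}\big[\exp\{|U-\hat U|^2/\kappa_1n\}\,\big|\,y\big]$$
is nonnegative and bounded in probability.

Young's inequality gives $\chi(\delta)\le\kappa_1t^2/4+\Xi$. Since $\chi$ is convex and $\chi(0)=0$, we have $\chi(\delta)\ge-\chi(-\delta)$, so the same bound holds for $|\chi(\delta)|$. By convexity again, each directional derivative of $\chi$ is at most the difference quotient with step $(1+t)/\sqrt n$. This gives $|\nabla\chi(\delta)|\le C\sqrt n(1+t+\Xi)$. Take $\zeta=1+\Xi+|\hat U-U(x)|/\sqrt n$. The second bound in (4.1) follows from the first, because $\Gamma(0)=0$. □

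PROOF OF THEOREM 2.2. (i) Let $S=\{\theta:|\theta-\theta_0|\ge\varepsilon\}$, and let $\mathscr A$ be the event in (3.3) for $\theta_0$. If $\sup_Sf_\theta(y)<f_{\theta_0}(y)$, then $\hat\theta$ is finite and lies outside $S$.

The density $f(y|u)$ of $y$ given $U=u$ does not depend on $\theta$. Also, $U$ is a sum of $O(n)$ vectors from a fixed finite set, so it takes at most $Cn^C$ values. Since $f_\theta=\sum_uP_\theta(U=u)f(\cdot|u)$,
$$P_{\theta_0}\Big(\mathscr A,\ \sup_Sf_\theta\ge f_{\theta_0}\Big)\le\int_{\mathscr A}\sup_Sf_\theta\le\sum_u\sup_SP_\theta(\mathscr A,\ U=u)\le Cn^C\sup_SP_\theta(\mathscr A).$$
Now apply (3.3). The second assertion follows because the law of $x(\Lambda)$ under $\pi\in G(\theta_0)$ has density at most $e^{C|\partial\Lambda|}$ with respect to $\pi_{\theta_0}$.

(ii) The likelihood equation $\nabla\log Z(\hat\delta)=0$ reads
$$E_{\hat\theta}U=\nabla\psi(\hat\delta)=U(x)+\nabla\Gamma(\hat\delta).\tag{4.2}$$
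By (i), $\sqrt n|\hat\delta|=O_P(\sqrt{\log n})$, and (4.1) gives the result.

(iii) By (4.1) and (4.2) it suffices to prove that $\sqrt n\hat\delta$ is tight. Fix $\eta\in(0,1)$; the constants may now depend on $\eta$. With probability at least $1-\eta$, $\zeta$ is bounded by a constant. On this event, if $t=\sqrt n|\hat\delta|\ge1$, the inequality $Z(\hat\delta)\ge1$ implies that $\delta=\hat\delta$ satisfies
$$\ell(\delta,U)\ge-C_1t^2.\tag{4.3}$$

We claim that there are a constant $C_2$, nonrandom symmetric matrices $A$ with $\|A^{-1}\|\le C_2/\sqrt n$, and nonrandom sets $\mathscr B$ of at most $C_2$ points, with the following property. For large $\Lambda$, with probability at least $1-\eta$, every $\delta$ with $t\ge1$ that satisfies (4.3) also satisfies
$$|A\delta|\le C_2t^2\quad\text{and}\quad|A^{-1}(U-b)|\le C_2t\ \text{ for some }b\in\mathscr B.\tag{4.4}$$

Under (B), take $A=\sqrt n\,\mathrm{Id}$ and $\mathscr B=\mathscr B_\Lambda$.

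Under (A), take $A=\sqrt n$. Let $b_+$ be the largest number with $P_{\theta_0}(U\ge b_+)\ge\eta/2$. Then $U\le b_+$ with probability at least $1-\eta/2$. For $\delta>0$ we have $\psi(\delta)\ge\delta b_++\log(\eta/2)$, so (4.3) gives
$$\delta(b_+-U)\le C_1t^2+\log(2/\eta).$$
This yields (4.4). For $\delta<0$ use the corresponding lower quantile $b_-$, and let $\mathscr B=\{b_-,b_+\}$.

Under (C), take $A=A_\Lambda$ and $\mathscr B=\{b_\Lambda\}$. The covariance of $\xi_\Lambda$ is bounded, so Proposition 3.1(i) gives $\|A^{-1}\|\le C/\sqrt n$. With $v=A\delta$ we have $\ell(\delta,U)=v\cdot\xi_\Lambda-\psi_\Lambda(v)$, where $\psi_\Lambda(v)=\log E_{\theta_0}e^{v\cdot\xi_\Lambda}$. Moreover $\xi_\Lambda\Rightarrow\xi$, and $\psi_\Lambda\to\psi_\infty$ locally uniformly. Since $\xi$ has a density, it lies a.s. in the interior $\mathscr O$ of the convex hull of its support. Thus, with probability at least $1-\eta$, $\xi_\Lambda$ lies in a fixed compact subset of $\mathscr O$. Uniformly for $u$ in that subset, $v\cdot u-\psi_\infty(v)\to-\infty$ as $|v|\to\infty$. Hence $\ell\le-1$ on a fixed sphere $|v|=r$ for large $\Lambda$. By concavity, $\ell\le-|v|/r$ outside this sphere. This gives (4.4) and proves the claim.

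Next, tile $\mathbb R^m$ by the images under $A^{-1}$ of closed unit cubes. These cells have diameter $O(n^{-1/2})$. For an integer $j\ge1$, consider the cells that meet
$$\{\delta:\ j\le t<j+1,\ |A\delta|\le C_2(j+1)^2\}.$$
For each such cell and each $b\in\mathscr B$, select a maximizer of $\ell(\cdot,b)$ on the cell. This produces a nonrandom set $\mathscr N_j$ of at most $Cj^{2m}$ points.

Suppose that the two good events occur and that $j\le\sqrt n|\hat\delta|<j+1$. Let $\delta'\in\mathscr N_j$ be the point selected for the cell of $\hat\delta$ and for the $b$ in (4.4). Then
$$\ell(\hat\delta,U)-\ell(\delta',U)\le(\hat\delta-\delta')\cdot(U-b)\le Cj.$$
By (4.1), $|\Gamma(\hat\delta)-\Gamma(\delta')|\le Cj$ as well. Hence $Z(\delta')\ge e^{-Cj}$.

On the other hand, let $j_0$ be large and $j_0\le j\le\sqrt n$. Every $\delta'\in\mathscr N_j$ then satisfies $j/2\le\sqrt n|\delta'|\le2\sqrt n$. Theorem 2.1(i) and Proposition 3.1(i) give $E_{\theta_0}Z(\delta')^{1/2}=e^{-H^y}\le e^{-cj^2}$. By Markov's inequality,
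$$P_{\theta_0}\{\sqrt n|\hat\delta|\ge j_0\}\le2\eta+P_{\theta_0}\{|\hat\delta|\ge1\}+\sum_{j\ge j_0}Cj^{2m}e^{Cj-cj^2}.$$
The middle term tends to $0$ by (i), and the sum is small for large $j_0$. □

PROOF OF THEOREM 2.3. In both cases (1.2) holds by Theorem 2.2.

Suppose first that $m=1$. Fix $\varepsilon>0$ and put $a=\psi'(\varepsilon/\sqrt n)$. The hypothesis gives $P_{\theta_0}(U\ge a)\to0$. Given $\mathscr F$, the energy is a constant plus a sum of independent bounded variables, and its variance lies between $cn$ and $Cn$. By the Berry–Esseen theorem, $(a-E_{\theta_0}[U|\mathscr F])/\sqrt n$ must tend to $+\infty$ in probability. Hence so does $(a-U)/\sqrt n$. By (1.2), $\psi'(\hat\delta)<a$ with probability tending to $1$, that is, $\sqrt n\hat\delta<\varepsilon$. The lower bound is proved in the same way.

In the second case, (1.2) says that
$$\nabla\psi_\Lambda(A_\Lambda\hat\delta)=\xi_\Lambda+o_P(1).$$
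The vector $A_\Lambda(\hat\theta^x-\theta_0)$ solves the same equation without the error term. The function $\psi_\infty$ is strictly convex, and $v\cdot u-\psi_\infty(v)\to-\infty$ as $|v|\to\infty$ for $u\in\mathscr O$. Therefore the maximizer $(\nabla\psi_\Lambda)^{-1}(u)$ of $v\cdot u-\psi_\Lambda(v)$ converges, locally uniformly on $\mathscr O$, to the continuous function $(\nabla\psi_\infty)^{-1}(u)$. This proves the assertions about $A_\Lambda\hat\delta$, and hence that $\sqrt n\hat\delta\to0$. The assertion about the likelihood ratios follows from (4.1), since $t=\sqrt n|A_\Lambda^{-1}v|\to0$.

Finally, in both cases,
$$D(\pi_{\hat\theta}\|\pi_{\hat\theta^x})+D(\pi_{\hat\theta^x}\|\pi_{\hat\theta})=(\hat\theta-\hat\theta^x)\cdot(E_{\hat\theta}U-U(x))=o_P(n^{-1/2})\,O_P(\sqrt n).$$
Pinsker's inequality completes the proof. □

**5. Proof of Theorem 2.5.** We use the basic dimension theory of semialgebraic sets [5]. Dimension is preserved by closure and is not increased by semialgebraic maps. The dimension of a fibered set is at most that of its base plus the largest dimension of a fiber. A semialgebraic set of less than full dimension lies in the zero set of a nonzero polynomial.

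Let $Q=\{0,\dots,R\}^d$ and $J=2(q^{|Q|}+1)q^{|\partial B|}$.

LEMMA 5.1. *There is a semialgebraic set $\mathscr V$ of signed measures on $\Omega_0^B$, of dimension at most $J$ and depending only on $d,q,R,B$, with the following property. If* (F1) *or* (F2) *fails for $B$, there are $\mu\in\mathscr V$ with $K_B\mu=0$, a shell $\sigma$ and an affine function $\varphi\not\equiv0$ on $\mathbb R^m$ such that*
$$\mu(\omega)\ne0\quad\text{whenever }\omega(\partial B)=\sigma\text{ and }\varphi(U_B(\omega))\ne0.\tag{5.1}$$

PROOF. For $p\in\Omega_0^Q$, let $N_p(\omega)$ count the occurrences of $p$ on translates of $Q$ inside $B$. Assign to each interacting set $V\subset B$ the translate of $Q$ based at the coordinatewise minimum of $V$. If this translate is not contained in $B$, then $V\subset\partial B$. Hence any energy of range $R$ in $B$ is a function of the shell plus a linear combination of the $N_p$.

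Let $\mathscr T$ be the set of functions
$$\omega\mapsto\Big[c(\omega(\partial B))+\sum_pc_p(\omega(\partial B))N_p(\omega)\Big]\prod_p\lambda_p^{N_p(\omega)},$$
where $c,c_p$ are real functions and $\lambda_p>0$. Let $\mathscr G$ be the closure of the subset with all $c_p=0$. Let $\mathscr V$ be the union of $\mathscr T$ and the set of differences of two elements of $\mathscr G$. Counting parameters gives $\dim\mathscr V\le J$.

If (F1) fails, then $K_B$ annihilates a nontrivial linear combination $\mu$ of the $\gamma_\theta(\cdot|\sigma)$ and their derivatives. On each shell $\sigma$, this $\mu$ equals $\varphi_\sigma(U_B)\gamma_\theta(\cdot|\sigma)$ with $\varphi_\sigma$ affine, and some $\varphi_\sigma$ is not identically zero. Thus $\mu\in\mathscr T$ and (5.1) holds.

If (F2) fails, compactness gives sequences
$$\theta_j\to\theta,\qquad|\delta_j|\ge\varepsilon,\qquad\delta_j/|\delta_j|\to v,$$
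and measures $\rho_j\in\mathscr P_{\theta_j}$ and $\rho_j'\in\mathscr P_{\theta_j+\delta_j}$ that converge to $\rho\in\mathscr P_\theta$ and $\rho'\in\mathscr G$, with $K_B\rho=K_B\rho'$. Put $\mu=\rho-\rho'$ and choose a shell $\sigma$ charged by $\rho$. On this shell $\rho$ is everywhere positive, and $\rho_j'/\rho_j$ is proportional to $e^{\delta_j\cdot U_B}$. If $\mu$ vanishes at two configurations $\omega,\omega'$ with shell $\sigma$, then $\delta_j\cdot(U_B(\omega)-U_B(\omega'))\to0$. So $v\cdot U_B$ is constant on the zeros of $\mu$ with shell $\sigma$. This gives (5.1). □

PROOF OF THEOREM 2.5(i). Tensor products of linearly independent measures are linearly independent, and the windows inside $B$ cover $B$. Hence $K_B$ is injective. By (2.1), a measure satisfying (5.1) is not zero. Lemma 5.1 shows that (F1) and (F2) hold. □

For part (ii) we construct many configurations that can be recognized from one bit per window. Let $0$ and $1$ denote two elements of $\Omega_0$. For large $w$ put
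$$s=\lfloor w/6\rfloor,\qquad s'=\lfloor s/q\rfloor,\qquad L=w+s,$$
so that $B^-=\{0,\dots,s\}^d$. The *core* is the cube $\mathcal C=\{3s,\dots,3s+s'-1\}^d$, with first corner $o=(3s,\dots,3s)$. Since $|\partial B|=O(s^{d-1})$, we can fix disjoint subsets $\mathcal C_1,\mathcal C_2$ of $\mathcal C\setminus\{o\}$ such that $|\mathcal C_1|=|\partial B|$ and $\mathcal C_2$ is a cube of side $2R+1$.

Call $x\in\Omega_0^B$ *marked* if $x=0$ on $B^\circ\setminus\mathcal C$, $x_o=1$, and $x(\mathcal C_1)$ is a copy of $x(\partial B)$ under a fixed bijection. A marked configuration is determined by its core, so there are at most $q^{(s/q)^d}\le2^{0.6s^d}$ of them. For large $w$ we can therefore assign to them distinct sets $S(x)\subset B^-$, all of the same size $r$ and all containing the corners of $B^-$. Call the patterns $x(i+W)\in\Omega_0^W$, with $x$ marked and $i\in S(x)$, *admissible*.

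LEMMA 5.2. *An admissible pattern determines the pair $(x,i)$. If $x$ is marked, $\omega\in\Omega_0^B$, and $\omega(i+W)$ is admissible for every $i\in S(x)$, then $\omega=x$.*

PROOF. The cube $\mathcal D=\{2s,\dots,4s+s'-1\}^d$ lies in every window $i+W$ with $i\in B^-$. Each translate of $\mathcal D$ by a vector of sup norm at most $s$ contains $\mathcal C$ and lies in $B^\circ$.

Suppose that $\omega(i+W)=x'(i'+W)$ as patterns, with $x'$ marked and $i'\in S(x')$. Then $\omega(\mathcal D)$ consists of the core of $x'$, shifted by $e=i-i'$ and padded with zeros. Its lexicographically first nonzero pixel is $o+e$. Thus $\omega(\mathcal D)$ determines $e$ and $x'$. Taking $\omega$ marked gives the first assertion.

In the second assertion, $e$ and $x'$ are therefore the same for all $i\in S(x)$, and $S(x)-e\subset S(x')\subset B^-$. Since $S(x)$ contains the corners of $B^-$, we get $e=0$. The two sets have the same size, so $x'=x$. The windows at the corners cover $B$, whence $\omega=x$. □

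PROOF OF THEOREM 2.5(ii). Let $\mathscr V'$ be the semialgebraic set of those $\mu\in\mathscr V$ that are nonzero at more than $J$ marked configurations.

The measure $\mu$ of Lemma 5.1 belongs to $\mathscr V'$. Indeed, fix the shell $\sigma$ and fill $\mathcal C\setminus(\mathcal C_1\cup\mathcal C_2\cup\{o\})$ arbitrarily. By (2.1), some filling of $\mathcal C_2$ then gives $\varphi(U_B)\ne0$. So $\mu$ is nonzero on at least $q^{|\mathcal C|-|\partial B|-|\mathcal C_2|-1}$ marked configurations. This number exceeds $J$ for large $w$.

Put $M=q^{|W|}$. For $\tau\in\mathbb C^M$, indexed by $\Omega_0^W$, and for marked $x$, define
$$F_x(\mu,\tau)=\sum_\omega\mu(\omega)\prod_{i\in S(x)}\tau(\omega(i+W)).$$
These polynomials are homogeneous in $\tau$. Let $\mathscr Z(\mu)$ be the cone of their common zeros. When $\tau(a)=K(F|a)$, the number $F_x(\mu,\tau)$ is the mass that $K_B\mu$ gives to $\{y_i\in F\text{ for all }i\in S(x)\}$. Thus, if $K$ is not faithful, this $\tau$ lies in $\mathscr Z(\mu)$ for some $\mu\in\mathscr V'$.

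Fix $\mu\in\mathscr V'$ and choose $J+1$ marked configurations at which $\mu\ne0$. Consider the vectors $\tau$ that take a common value $a_x$ on the admissible patterns of each chosen $x$ and vanish elsewhere. By Lemma 5.2 they form a linear space of dimension $J+1$, and on this space
$$F_x(\mu,\tau)=\mu(x)a_x^r$$
for each chosen $x$. The space therefore meets $\mathscr Z(\mu)$ only at $0$. A complex algebraic cone with this property has dimension at most $M-J-1$, and the same bound holds for the real dimension of its set of real points.

It follows that
$$\{(\mu,\tau)\in\mathscr V'\times\mathbb R^M:\tau\in\mathscr Z(\mu)\}$$
has dimension at most $J+(M-J-1)=M-1$. Its projection on $\mathbb R^M$ lies in the zero set of a nonzero polynomial $\Pi$, which depends only on $d,q,R,w$. □

## APPENDIX

We prove Corollary 2.1 by verifying (C) with $\sqrt n/A_\Lambda\to0$, where $n=N^2$. Theorem 2.3 then gives both limit laws.

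For part (ii) we use the results of Camia, Garban and Newman. At $\beta_c$, with free or plus b.c., $N^{-15/8}\sum_ix_i$ converges in law to a variable $\xi$, with convergence of all exponential moments ([6] and [7], Proposition 2.1). The limit has a density ([7], Theorem 1.3). This is (C) with $A_\Lambda=N^{15/8}$ and $b_\Lambda=0$.

For part (i) we show that (C) holds with $\xi$ standard normal and
$$b_\Lambda=\sqrt2N^2,\qquad A_\Lambda^2=\frac8\pi N^2\log N.$$
This variance was found by Ferdinand and Fisher [13]; we include the short calculation of the Laplace transform. Put
$$s=\sinh2\beta,\qquad\mu=(1-s)^2/s,\qquad\lambda_k=2-\cos k_1-\cos k_2.$$
For $a\in\{0,1\}^2$ let $F_a(\mu)=\prod_k(\mu+\lambda_k)^{1/2}$, where $k$ runs over the nonzero points $(2\pi j+\pi a)/N$ with $j\in\{0,\dots,N-1\}^2$. Kaufman's formula [18, 20] for the partition function of the torus reads
$$Z_N(\beta)=\tfrac12(4s)^{N^2/2}\Big[\sum_{a\ne0}F_a(\mu)+\operatorname{sign}(\beta-\beta_c)\sqrt\mu\,F_0(\mu)\Big].\tag{A.1}$$

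Near $0$ we have $\lambda_k=|k|^2/2+O(|k|^4)$. Comparison with an integral gives, for each $a$,
$$\sum_k\lambda_k^{-1}=\frac1\pi N^2\log N+O(N^2),\qquad\sum_k\lambda_k^{-2}=O(N^4).$$
Hence, uniformly for $0\le\mu\le N^{-2}$,
$$\log\frac{F_a(\mu)}{F_a(0)}=\mu N^2\Big(\frac{\log N}{2\pi}+O(1)\Big).\tag{A.2}$$
At the point $\beta<\beta_c$ where $\mu=N^{-2}$, the positivity of (A.1) and the estimate (A.2) give $F_0(0)\le CN\sum_{a\ne0}F_a(0)$. So the last term of (A.1) is negligible relative to the others whenever $\mu N^2\to0$.

Now let $\beta=\beta_c+\delta$ with $\delta=v/A_\Lambda$. Since $s=1$ and $ds/d\beta=2\sqrt2$ at $\beta_c$,
$$\mu=8\delta^2(1+o(1)),\qquad\tfrac12N^2\log s=\delta b_\Lambda+o(1).$$
In particular $\mu N^2\to0$, and the right-hand side of (A.2) tends to $v^2/2$. Therefore
$$\log E_{\beta_c}e^{v(U-b_\Lambda)/A_\Lambda}=\log\frac{Z_N(\beta_c+\delta)}{Z_N(\beta_c)}-\delta b_\Lambda\to\frac{v^2}2.\qquad\square$$
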